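\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\usepackage[colorlinks,linkcolor=magenta,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\br}{\mathbb{R}}
\newcommand{\ECal}{\mathcal{E}}
\newcommand{\FCal}{\mathcal{F}}
\newcommand{\GCal}{\mathcal{G}}
\newcommand{\ZCal}{\mathcal{Z}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\eps}{\varepsilon}

\begin{document}

\begin{center}
{\bf\LARGE High-Order Acceleration without Restart:\\[.2cm]
Exact Rates and the Growth Threshold $3p+1$}

\vspace*{.2in}
Claude. Autonomous unpublished manuscript
\end{center}

\begin{abstract}
Lin and Jordan proved that a closed-loop inertial system, and the optimal $p$-th order tensor algorithms that discretize it, reduce the gap of a convex function at the rate $O(t^{-(3p+1)/2})$ and its smallest squared gradient norm at the rate $O(t^{-3p})$. For $p\ge2$, we determine how far these rates improve, with the methods unchanged, when the function grows at least like $\mu\|x-x^\star\|^q$ near a unique minimizer and $\mu>0$ is small. The worst-case gap has exact order $t^{-pq/(q-p-1)}$ for $p+1<q<3p+1$, exact order $t^{-(3p+1)/2}(\log t)^{-(p+1)}$ for $q=3p+1$, and exact order $t^{-(3p+1)/2}$ for $q>3p+1$. We also find the exact order of the smallest gradient norm. For $2\le q\le p+1$ the convergence is linear, but the original rates remain sharp for a time of order $\mu^{-2/(3p+1-q)}$. The results hold in continuous and in discrete time. The worst case is taken over all dimensions and, for the algorithms, over the stepsizes accepted by the two-sided large-step test. The extremal function depends on the horizon $t$ and has $O(\sqrt t)$ variables.
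\end{abstract}

\section{Introduction}
Optimal high-order methods for convex minimization choose their stepsize by feedback. The idea is due to \citet{MS13} for second-order methods, and it was extended to every order $p$ by \citet{Gas19}, \citet{JWZ19} and \citet{Bub19}. \citet{LJ22} found a continuous-time model of these algorithms. It is an inertial system with Hessian-driven damping whose coefficients are controlled by the equation
\[
\lambda(t)^p\,\|\nabla\Phi(x(t))\|^{p-1}=\theta .
\]
For the system and for the algorithms, with $t$ denoting time or the iteration count, they proved
\begin{equation}\label{eq:LJ}
\Phi(x_t)-\Phi(x^\star)=O(t^{-\frac{3p+1}{2}}),\qquad
\inf_{s\le t}\|\nabla\Phi(x_s)\|^2=O(t^{-3p}).
\end{equation}

These bounds use no information about the shape of $\Phi$ near its minimizer. Lin and Jordan ask in their Section~3.3 whether the quasi-gradient approach of Kurdyka--{\L}ojasiewicz theory can be adapted to their system. For convex functions, a {\L}ojasiewicz inequality amounts to a growth condition \citep{BNPS17}. When the minimizer is unique, this condition reads
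\begin{equation}\label{eq:growth}
\Phi(x)-\Phi(x^\star)\ge\mu\|x-x^\star\|^q\qquad\text{whenever }\|x-x^\star\|\le1 .
\end{equation}
Restarting the algorithms improves the exponent $(3p+1)/2$ for every finite $q$. Since the feedback law already reacts to the gradient, one might expect it to gain something for every finite $q$ as well. We show that it gains if and only if $q\le3p+1$, and we compute the gain.

\paragraph{Our contribution.} Let $p\ge2$ and let $\mu$ be small. We study the dimension-free worst case under Eq.~\eqref{eq:growth}, as defined in Section~\ref{sec:main}. For the algorithms it includes the choice of stepsize within the acceptance window. The continuous-time system involves no such choice.
\begin{enumerate}
\item For $q>p+1$ we prove matching upper and lower bounds, including the dependence on $\mu$ (Theorem~\ref{thm:main}). For fixed $\mu$ the orders are as follows.
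\begin{center}
\renewcommand{\arraystretch}{1.35}
\begin{tabular}{lll}
\toprule
growth order & objective gap & smallest squared gradient norm\\
\midrule
$p+1<q<3p+1$ & $t^{-pq/(q-p-1)}$ & $t^{-2p(q-1)/(q-p-1)}$\\
$q=3p+1$ & $t^{-(3p+1)/2}(\log t)^{-(p+1)}$ & $t^{-3p}(\log t)^{-2p}$\\
$q>3p+1$ & $t^{-(3p+1)/2}$ & $t^{-3p}$\\
\bottomrule
\end{tabular}
\end{center}
\item For $2\le q\le p+1$ we prove linear convergence, although the methods know neither $\mu$ nor $q$. We also show that both rates in Eq.~\eqref{eq:LJ} are attained up to a time of order $\mu^{-2/(3p+1-q)}$ (Theorem~\ref{thm:linear}). For second-order methods under quadratic growth this time is $\mu^{-2/5}$, whereas the corresponding term with restarts is $\mu^{-2/7}$.
\item All the lower bounds come from one construction (Theorem~\ref{thm:lower}). The trajectory follows a quadratic spline around the minimizer, uses a new coordinate at each turn, and loses almost none of its Lyapunov energy.
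\end{enumerate}

\paragraph{Further related work.} Restarted high-order methods for strongly or uniformly convex functions were analyzed by \citet{ASS19}, \citet{Gas19} and \citet{SJM21}. Matching oracle lower bounds are given by \citet{ASS19}, \citet{BB25} and \citet{Bai26}. \citet{Alv21} avoids restarts by building the strong convexity modulus into the iteration. These upper bounds concern modified methods. Our lower bounds exceed what restarted methods achieve, so they cannot follow from an oracle argument. Unaccelerated methods adapt to uniform convexity without modification; see \citet{DN21}.

For $p=1$ there is no feedback. In that case \citet{ADR19} obtain sharp rates for the Nesterov flow under combinations of growth and flatness conditions, and \citet{LSY24} prove linear convergence of Nesterov's method on strongly convex functions without knowledge of the modulus. We assume no flatness condition.

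Our proofs borrow several ideas. \citet{Ryu26} uses a nearly conical planar potential to make the Nesterov flow converge slowly, and our functions are also nearly conical along the trajectory. Fitting a convex function to a prescribed trajectory is the viewpoint of \citet{THG17}. \citet{Gri21} imposes growth by changing a function away from the iterates. We also use quadratic B-splines \citep{dB78}, the regularized maximum \citep[Chapter~I]{Dem12}, and the virial argument of classical mechanics.

\paragraph{Organization.} Section~\ref{sec:system} describes the methods and states the main results. Section~\ref{sec:upper} proves the upper bounds and Section~\ref{sec:lower} proves the lower bounds. Section~\ref{sec:conclusions} lists the questions that remain.

\paragraph{Notation.} Norms are Euclidean norms and the induced operator norms. The class $\FCal^p_\ell(\br^d)$ consists of the convex functions with $\ell$-Lipschitz $p$-th derivative. The class $\GCal_{q,\mu}(\br^d)$ consists of the convex $C^2$ functions that satisfy Eq.~\eqref{eq:growth}. Throughout, $p\ge2$ is an integer, $q\ge2$ and $0<\mu\le1$. We translate so that $x^\star=0$ and $\Phi(x^\star)=0$. Unless stated otherwise, the constants $c,C>0$ and those implied by $\lesssim$, $\asymp$ and $O(\cdot)$ depend only on $p$, $q$ and the fixed parameters of the method, including $\ell$ and $A_0$. They do not depend on $\mu$, $t$, $d$ or $\Phi$.

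\section{The Closed-Loop System and Its Discretization}\label{sec:system}
In this section we write the system and the algorithms in a common notation and define the worst case that we compute.

\subsection{The system}
Fix $\theta>0$ and $A_0>0$. In first-order form, the system of \citet{LJ22} is
\begin{equation}\label{eq:flow}
\dot v=-\dot A\,\nabla\Phi(x),\quad
\tfrac{d}{dt}(Ax)=\dot A\,v-\dot A^2\,\nabla\Phi(x),\quad
\dot A=\sqrt{\lambda A},\quad
\lambda^p\|\nabla\Phi(x)\|^{p-1}=\theta .
\end{equation}
Our $A$ is their $a$. This is a locally Lipschitz differential equation for $(x,v,A)$ on the set where $\nabla\Phi(x)\ne0$ and $A>0$. We call its unique maximal solution a \emph{run}.

\begin{remark}
A run need not be global. Let $d=1$, let $\Phi\in\GCal_{q,\mu}(\br)$ and let $x_0>0>v_0$. Along the run $x$ is positive, and both $x$ and $v$ decrease. Hence $0<Ax\le A_0x_0+(A-A_0)v_0$, so $A$ is bounded. On the other hand $\lambda\ge\lambda(0)$, so $A\ge\lambda(0)t^2/4$. The run therefore ends in finite time. Its state stays bounded, so $x\to0$ and $\lambda\to\infty$. Thus the regularity of $\lambda$ assumed in the global existence theorem of \citet{LJ22} cannot be derived from their other hypotheses. Our upper bounds hold for as long as the run exists.
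\end{remark}

\subsection{The tensor algorithms}
Fix $A_0\ge0$, $\sigma\in(0,1)$ and $0<\theta_1<\theta_2$. Step $k\ge1$ chooses $\lambda_k>0$ and $x_k$, and sets
\begin{equation}\label{eq:alg}
A_k=A_{k-1}+a_k,\quad a_k=\sqrt{\lambda_kA_k},\quad
y_k=\frac{A_{k-1}x_{k-1}+a_kv_{k-1}}{A_k},\quad
v_k=v_{k-1}-a_k\nabla\Phi(x_k).
\end{equation}
The choice must pass the relative error test and the two-sided large-step test,
\begin{equation}\label{eq:tests}
\|\lambda_k\nabla\Phi(x_k)+x_k-y_k\|\le\sigma\|x_k-y_k\|,\qquad
\theta_1\le\lambda_k\|x_k-y_k\|^{p-1}\le\theta_2 .
\end{equation}
The first family of algorithms in \citet{LJ22} has $A_0=0$. The second has $A_0=1$, with their $\gamma_k$ equal to $1/A_k$. In a \emph{tensor algorithm}, $\Phi\in\FCal^p_\ell(\br^d)$ and $x_k$ minimizes
\begin{equation}\label{eq:model}
u\mapsto\sum_{i=0}^p\frac{\nabla^i\Phi(y_k)[u-y_k]^i}{i!}
+\frac{L\|u-y_k\|^{p+1}}{(p+1)!}+\frac{\iota\|u-y_k\|^2}{2\lambda_k},
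\end{equation}
where $L>0$ and $\iota\in\{0,1\}$ are fixed. With $\beta(\vartheta)=\iota+L\vartheta/p!$, we assume that
\begin{equation}\label{eq:param}
|1-\beta(\vartheta)|+\ell\vartheta/p!\le\sigma\qquad\text{for all }\vartheta\in[\theta_1,\theta_2].
\end{equation}
By Taylor's theorem, the second test in Eq.~\eqref{eq:tests} then implies the first. Eq.~\eqref{eq:param} holds for the variant of \citet{JWZ19} used by Lin and Jordan, where $\iota=1$, $L=\ell$ and $\theta_2<p!/(2\ell)$. It also holds for the method of \citet{Bub19}, where $\iota=0$, $L=(p+1)\ell$ and $\ell\vartheta/p!\in[\frac1{2p},\frac1{p+1}]$. A \emph{run} of the algorithm is any sequence generated by these rules.

\subsection{Main results}\label{sec:main}
Time $t$ is real for the system and an integer for the algorithms. In both cases the Lyapunov function is
\[
\ECal_t=A_t\Phi(x_t)+\tfrac12\|v_t\|^2 .
\]
Fix either the system or one tensor algorithm, and define
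\[
W(t)=\sup\,\Phi(x_t),\qquad \Gamma(t)=\sup\,\inf_{0<s\le t}\|\nabla\Phi(x_s)\|^2 .
\]
The suprema range over all $d$, all $\Phi\in\GCal_{q,\mu}(\br^d)$, and all runs with $\ECal_0\le1$ that exist up to time $t$. For an algorithm we also require $\Phi\in\FCal^p_\ell(\br^d)$. For the system, as in \citet{LJ22}, no bound on derivatives is imposed. For $t\ge2$, put
\[
\Lambda(t)=
\begin{cases}
t^{(3p+1-q)/(4p)},& q<3p+1,\\
\log t,& q=3p+1,\\
1,& q>3p+1.
\end{cases}
\]

\begin{theorem}\label{thm:main}
Let $p\ge2$ and $q>p+1$, and put $R(t)=\min\{1,(\mu\Lambda(t)^{2p})^{-1/(q-p-1)}\}$. There is a constant $\mu_0>0$ such that, for all $\mu\le\mu_0$ and $t\ge2$,
\[
W(t)\asymp R(t)^{p+1}\,t^{-\frac{3p+1}{2}},\qquad
\Gamma(t)\asymp R(t)^{2p}\,t^{-3p}.
\]
\end{theorem}

\begin{theorem}\label{thm:linear}
Let $p\ge2$ and $2\le q\le p+1$, and put $t_\star=\mu^{-2/(3p+1-q)}$. There are constants $\mu_0,c,C>0$ such that the following statements hold for all $\mu\le\mu_0$.
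\begin{enumerate}
\item[(i)] If $2\le t\le ct_\star$, then $W(t)\asymp t^{-(3p+1)/2}$ and $\Gamma(t)\asymp t^{-3p}$.
\item[(ii)] Let $0<\eps\le\frac12$. If $q<p+1$, then $W(t)\le\eps$ for $t\ge C(t_\star+\log\frac1\eps)$. If $q=p+1$, then $W(t)\le\eps$ for $t\ge Ct_\star\log\frac1\eps$.
\end{enumerate}
\end{theorem}

\subsection{Discussion}
By convexity and Eq.~\eqref{eq:growth},
\begin{equation}\label{eq:radius}
\Phi(x)\le\eps\le\mu\quad\Longrightarrow\quad\|x\|\le(\eps/\mu)^{1/q}.
\end{equation}
The natural condition number at level $\eps$ is therefore
\[
K(\eps)=\eps^{-1}(\eps/\mu)^{(p+1)/q}.
\]
A freshly restarted algorithm halves a gap $\eps\le\mu$ in $O(1+K(\eps)^{2/(3p+1)})$ steps; see Eq.~\eqref{eq:basic} below. An unaccelerated tensor step decreases $\Phi$ by a multiple of $\|\nabla\Phi\|^{(p+1)/p}$ \citep{Nes21}, which gives $O(1+K(\eps)^{1/p})$ steps. For $q>p+1$, the resulting exponents are $\frac{(3p+1)q}{2(q-p-1)}$ and $\frac{pq}{q-p-1}$ respectively. The exponent in Theorem~\ref{thm:main} is
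\[
\max\Big\{\frac{3p+1}{2},\ \frac{pq}{q-p-1}\Big\}.
\]
So the feedback law attains the better of the accelerated exponent without growth and the unaccelerated exponent with growth. The two effects combine only at $q=3p+1$, where they yield a power of $\log t$.

\section{Lyapunov Function and Upper Bounds}\label{sec:upper}
The analysis of \citet{LJ22} uses the fact that $\ECal_t$ is nonincreasing. In this section we show that growth of order $q\le3p+1$ gives more. Put $F_t=\ECal_t/A_t$ whenever $A_t>0$. This quantity is nonincreasing and bounds $\Phi(x_t)$.

\begin{theorem}\label{thm:upper}
Let $\Phi\in\GCal_{q,\mu}(\br^d)$. Consider a solution of Eq.~\eqref{eq:flow}, or any sequence satisfying Eqs.~\eqref{eq:alg} and~\eqref{eq:tests}, that has $\ECal_0\le1$ and exists up to time $t\ge2$. If $q>p+1$, then
\[
F_t\lesssim R(t)^{p+1}t^{-\frac{3p+1}{2}},\qquad
\inf_{0<s\le t}\|\nabla\Phi(x_s)\|^2\lesssim R(t)^{2p}t^{-3p}.
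\]
If $q\le p+1$, then $F_t\le\eps$ at the times given in Theorem~\ref{thm:linear}(ii).
\end{theorem}

\begin{remark}
The theorem does not use Eq.~\eqref{eq:model}, so it also covers inexact solutions of the subproblem that pass the tests in Eq.~\eqref{eq:tests}.
\end{remark}

\subsection{Dissipation and a virial inequality}
We treat both kinds of time together. Write $g_t=\nabla\Phi(x_t)$. In discrete time, put $\alpha_t=a_t/A_t$ and $r_t=\|x_t-y_t\|$, and let $\int_m^n$ denote the sum over $m<t\le n$. In continuous time, put $\alpha_t=\dot A_t/A_t$ and $r_t=\lambda_t\|g_t\|$. In both cases let $\delta_t=A_tr_t^2/\lambda_t$. Then $\lambda=A\alpha^2$, $r=\alpha\sqrt\delta$, $\lambda r^{p-1}\asymp1$ and $r\lesssim\lambda\|g\|\le2r$. Consequently
\begin{equation}\label{eq:feedback}
A\,\alpha^{p+1}\delta^{\frac{p-1}{2}}\asymp1,\qquad
\delta\asymp A\|g\|^{\frac{p+1}{p}},\qquad
A\alpha\|g\|\le2\sqrt\delta .
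\end{equation}
For a window of times $m<n$ we write
\[
N=n-m,\qquad \zeta=\int_m^n\alpha,\qquad \Delta=\int_m^n\delta .
\]
The first lemma is a version, on a window, of estimates of \citet{MS13} and \citet{LJ22}.

\begin{lemma}\label{lem:basic}
On every window, $\Delta\lesssim\ECal_m-\ECal_n$ and
\begin{equation}\label{eq:time}
N^{\frac{3p+1}{2}}\lesssim A_n\min\{1,\zeta\}^{p+1}\Delta^{\frac{p-1}{2}} .
\end{equation}
In particular, with $A_m>0$ in the second inequality,
\begin{equation}\label{eq:basic}
F_n\lesssim\ECal_m^{\frac{p+1}{2}}N^{-\frac{3p+1}{2}},\qquad
\inf_{m<s\le n}\|g_s\|^{\frac{p+1}{p}}\lesssim\frac{F_m}{N}.
\end{equation}
\end{lemma}

\begin{proof}
In continuous time, $\dot\ECal=\dot A(\Phi(x)-\ip gx)-\delta\le-\delta$. In discrete time, convexity gives
\[
A_k\Phi(x_k)-A_{k-1}\Phi(x_{k-1})\le\ip{g_k}{A_k(x_k-y_k)+a_kv_{k-1}}.
\]
Adding $\frac12\|v_k\|^2-\frac12\|v_{k-1}\|^2$, we obtain
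\[
\ECal_k-\ECal_{k-1}\le\frac{A_k}{2\lambda_k}\big(\|\lambda_kg_k+x_k-y_k\|^2-r_k^2\big)\le-\frac{1-\sigma^2}{2}\,\delta_k .
\]
This proves the first claim. Next, raise the first relation in Eq.~\eqref{eq:feedback} to the power $\frac2{3p+1}$ and apply H\"older's inequality:
\[
N\lesssim\Big(\int_m^n\alpha A^{\frac1{p+1}}\Big)^{\frac{2p+2}{3p+1}}\Delta^{\frac{p-1}{3p+1}} .
\]
The integral is at most $\zeta A_n^{1/(p+1)}$. It is also at most $\int_0^{A_n}b^{-p/(p+1)}db=(p+1)A_n^{1/(p+1)}$. This gives Eq.~\eqref{eq:time}. Eq.~\eqref{eq:basic} follows from $\Delta\lesssim\ECal_m$ and the second relation in Eq.~\eqref{eq:feedback}.
\end{proof}

The next lemma says that a trajectory which carries energy can stay in a small ball only if it keeps meeting large gradients.

\begin{lemma}\label{lem:virial}
Suppose that $A_n\le4A_m$ and that $\|x_t\|\le\rho$ for $m\le t\le n$. Then
\begin{equation}\label{eq:virial}
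\zeta\,\ECal_n\lesssim\rho\sqrt{\ECal_m}+\rho\sqrt{N\Delta}+\int_m^n\alpha\delta .
\end{equation}
\end{lemma}

\begin{proof}
Let $I_t=A_t\ip{x_t}{v_t}$. In discrete time, $u_k=(x_k-y_k)/\alpha_k$ has norm $\sqrt{\delta_k}$, and
\begin{equation}\label{eq:increment}
A_kx_k-A_{k-1}x_{k-1}=a_k(v_{k-1}+u_k).
\end{equation}
Hence $I_k-I_{k-1}=a_k(\|v_{k-1}\|^2+\ip{u_k}{v_{k-1}}-A_k\ip{g_k}{x_k})$. By convexity and $a_k\|g_k\|\le2\sqrt{\delta_k}$,
\begin{equation}\label{eq:Ek}
\ECal_k\le A_k\ip{g_k}{x_k}+\tfrac12\big(\|v_{k-1}\|+2\sqrt{\delta_k}\big)^2 .
\end{equation}
Therefore
\begin{align*}
a_k\ECal_k-(I_k-I_{k-1})
&\le2a_kA_k\ip{g_k}{x_k}+a_k\big(-\tfrac12\|v_{k-1}\|^2+3\sqrt{\delta_k}\|v_{k-1}\|+2\delta_k\big)\\
&\le4A_k\rho\sqrt{\delta_k}+7a_k\delta_k .
\end{align*}
In continuous time, $\dot I=\dot A(\|v\|^2-\dot A\ip gv-A\ip gx)$ and $\dot A\|g\|=\sqrt\delta$. Together with $\ECal\le A\ip gx+\frac12\|v\|^2$, this gives $\dot A\ECal-\dot I\le2A\rho\sqrt\delta+\frac12\dot A\delta$.

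In either case, integrate over the window and divide by $A_n$. The claim follows from $|I_m|,|I_n|\le A_n\rho\sqrt{2\ECal_m}$ and $\int_m^n\sqrt\delta\le\sqrt{N\Delta}$.
\end{proof}

\subsection{Rate of convergence}
We apply Lemma~\ref{lem:virial} twice: first to bound the time needed to halve $F$, and then to bound the energy at the critical growth order.

\begin{lemma}\label{lem:halving}
If $\mu\ge\eps\ge F_m\ge F_n\ge\eps/2$, then $n-m\lesssim1+K(\eps)^{1/p}$.
\end{lemma}

\begin{proof}
The hypothesis gives $\ECal_n\ge\ECal_m/2$ and $A_n\le2A_m$. By Eq.~\eqref{eq:radius}, Lemma~\ref{lem:virial} applies with $\rho=(\eps/\mu)^{1/q}$. On the window, Eq.~\eqref{eq:feedback} shows that $\alpha\asymp(A_m\delta^{(p-1)/2})^{-1/(p+1)}$, which is a decreasing function of $\delta$. Chebyshev's inequality for oppositely ordered functions yields
\[
\int_m^n\alpha\delta\lesssim\zeta\Delta/N\lesssim\zeta\ECal_n/N .
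\]
If $N$ exceeds a large constant, this term is absorbed by the left side of Eq.~\eqref{eq:virial}, and we get $\zeta\lesssim\rho\sqrt{N/\ECal_m}$. Substituting into Eq.~\eqref{eq:time} gives $N^p\lesssim\rho^{p+1}A_m/\ECal_m\lesssim K(\eps)$.
\end{proof}

\begin{lemma}\label{lem:critical}
If $q=3p+1$ and $\ECal_0\le1$, then $\ECal_t\lesssim(\mu^{1/(2p)}\log t)^{-2}$ for $t\ge2$.
\end{lemma}

\begin{proof}
We may assume that $\mu^{1/(2p)}\log t$ exceeds a large constant and that $\ECal_t\ge(\log t)^{-2}$, since otherwise there is nothing to prove. Then $t$ is large and $\mu\ge(\log t)^{-2p}\ge1/t$. Eq.~\eqref{eq:time} gives $A_t\ge t^2$, while $A_0<t$. Put $\omega=(\mu t)^{-1/q}+t^{-1/(p-1)}$. For large $t$, this is smaller than any prescribed constant multiple of $\ECal_t$. At each time $s\le t$ with $A_s\ge t$, Eqs.~\eqref{eq:radius} and~\eqref{eq:feedback} give
\begin{equation}\label{eq:small}
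\|x_s\|\le\omega,\qquad\text{and}\qquad\delta_s\lesssim\omega^2\ \text{ if }\alpha_s>\tfrac12 .
\end{equation}

In discrete time, the case $\alpha_s>\frac12$ cannot occur at such a time. Indeed, the point $z=(A_{s-1}/A_s)x_{s-1}$ satisfies $\Phi(z)\le1/t$ by convexity, so $\|z\|\le\omega$. Eq.~\eqref{eq:increment} would give $\|v_{s-1}\|\lesssim\omega$. Since $A_s\|g_s\|\le4\sqrt{\delta_s}$, Eq.~\eqref{eq:Ek} would then give $\ECal_s\lesssim\omega^2$, a contradiction. So $A$ at most doubles in each of these steps.

For both kinds of time, there are therefore at least $c\log t$ consecutive windows in $[0,t]$ with $A_m\ge t$ and $2\le A_n/A_m\le4$. On each of them $\zeta\asymp1$, and $\int_m^n\alpha\delta\lesssim\Delta+\omega^2$ by Eq.~\eqref{eq:small}. We apply Lemma~\ref{lem:virial} with $\rho=(\ECal_m/(\mu A_m))^{1/q}\le\omega$. Eq.~\eqref{eq:time} gives $N\lesssim(A_m^2\Delta^{p-1})^{1/q}$, so
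\[
\ECal_n\lesssim\omega+(\ECal_m\Delta^{2p}/\mu)^{1/q}+\Delta .
\]
The term $\omega$ is absorbed by the left side. With $h=\ECal_m-\ECal_n\gtrsim\Delta$, we obtain $\ECal_m\lesssim(\ECal_mh^{2p}/\mu)^{1/q}+h$. Whichever term is larger, $h\gtrsim\mu^{1/(2p)}\ECal_m^{3/2}$. Hence
\[
\ECal_n^{-1/2}-\ECal_m^{-1/2}\ge\tfrac12h\,\ECal_m^{-3/2}\gtrsim\mu^{1/(2p)} .
\]
Summing over the windows proves the lemma.
\end{proof}

\paragraph{Proof of Theorem~\ref{thm:upper}:}
Eq.~\eqref{eq:basic} with $m=0$ gives $F_t\lesssim t^{-(3p+1)/2}$. This is the required bound on $F_t$ whenever $R(t)\asymp1$, and in particular when $q>3p+1$ or $t$ is bounded. For $q=3p+1$, we combine Lemma~\ref{lem:critical} with Eq.~\eqref{eq:basic} at $m=\lfloor t/2\rfloor$.

Let $p+1<q<3p+1$. The level $F\le\mu$ is reached in time $O(\mu^{-2/(3p+1)})$, which is $O(K(\mu)^{1/p})$ because $K(\mu)=1/\mu$. The numbers $K(2^{-i}\mu)$ grow geometrically. By Lemma~\ref{lem:halving}, $F_t\le\eps$ whenever $\eps\le\mu$ and $t\ge CK(\eps)^{1/p}$. For $t\ge C\mu^{-1/p}$, solving for $\eps$ gives
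\[
F_t\lesssim\mu^{-\frac{p+1}{q-p-1}}\,t^{-\frac{pq}{q-p-1}}
=(\mu\Lambda(t)^{2p})^{-\frac{p+1}{q-p-1}}\,t^{-\frac{3p+1}{2}} .
\]
For smaller $t$ we have $\mu\Lambda(t)^{2p}\le\mu t^p\lesssim1$, so $R(t)\asymp1$. This proves the bound on $F_t$ for every $q>p+1$. The gradient bound follows from the second inequality in Eq.~\eqref{eq:basic} with $m=\lfloor t/2\rfloor$.

Finally, let $q\le p+1$. The level $\eps_\star=t_\star^{-(3p+1)/2}\le\mu$ is reached in time $O(t_\star)$, and $K(\eps_\star)=t_\star^p$. By Lemma~\ref{lem:halving}, the $i$-th subsequent halving takes time $O(1+t_\star2^{-i(p+1-q)/(pq)})$. Summing over $O(\log\frac1\eps)$ halvings gives the claim. \qed

\section{Spline Trajectories and Lower Bounds}\label{sec:lower}
In this section we construct runs that attain the bounds of Section~\ref{sec:upper}.

\begin{theorem}\label{thm:lower}
Let $p\ge2$ and $q\ge2$, and fix the system or a tensor algorithm. There are constants $\mu_0,c_0\in(0,1]$ with the following property. Let $t\ge2$, $\mu\le\mu_0$ and $R\in(0,1]$, with $R=1$ if $q\le p+1$. Suppose that
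\begin{equation}\label{eq:hyp}
\mu R^{q-p-1}\Lambda(t)^{2p}\le c_0 .
\end{equation}
Then, in dimension $d=\lceil\sqrt t\,\rceil+1$, there are a $C^\infty$ function $\Phi\in\GCal_{q,\mu}(\br^d)$ and a run with $x_0=v_0$, $\|x_0\|=R$ and $\ECal_0\le1$ that exists up to time $t$ and satisfies
\[
\Phi(x_s)\gtrsim R^{p+1}t^{-\frac{3p+1}{2}},\qquad
\|\nabla\Phi(x_s)\|^2\gtrsim R^{2p}t^{-3p}\qquad\text{for all }s\le t .
\]
For a tensor algorithm, $\Phi$ also belongs to $\FCal^p_\ell(\br^d)$.
\end{theorem}

\begin{remark}
The following informal count explains the threshold. The run consists of blocks on which the gradient is constant. Block $j$ lasts about $n_j$ units of time, lies at distance about $R/j$ from the minimizer, and dissipates a fraction of about $1/n_j$ of the energy. The growth condition limits $n_j$ to a multiple of $j^{(q-p-1)/(2p)}$. The losses can be made summable exactly when $q>3p+1$.
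\end{remark}

We first fix a reference trajectory, then fit affine functions to it, and finally smooth their maximum. The construction uses a large constant $M$. Until $M$ is fixed at the end of the proof, implied constants do not depend on $M$ or $R$.

\subsection{The reference trajectory}
Let $J=\lceil\sqrt t\,\rceil$, $\Lambda=\Lambda(t)$ and $\gamma=\frac{q-p-1}{2p}$. Put $D_0=0$ and $B_0=A_0$, and for $j\ge1$ define
\[
n_j=M\min\{\Lambda j^\gamma,J\},\qquad D_j=R^{1-p}j^pn_j^{2p},\qquad B_j=B_{j-1}+D_j .
\]
\emph{Block $j$} is the range $B_{j-1}\le A\le B_j$, for $1\le j\le J$. The definition of $\Lambda$ gives $\sum_{j\le J}j^{-\gamma}\lesssim\Lambda$ and $\Lambda J^\gamma\gtrsim J$. Hence
\begin{equation}\label{eq:nj}
\sum_{j\le J+1}\frac1{n_j}\lesssim\frac1M,\qquad n_J\asymp MJ,\qquad \sum_{j\le J}n_j\gtrsim Mt .
\end{equation}
The sequence $D_j$ is the minimum of a multiple of $j^{q-1}$ and a multiple of $j^p$. It is therefore increasing, with $D_{2j}\lesssim D_j$. For $j\ge1$ it follows that $D_{j+1}\asymp D_j$, $n_{j+1}\asymp n_j$ and $B_j\asymp jD_j$.

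The scales of distance, slope and value in block $j$ are
\[
\rho_j=R/j,\qquad w_j=R/D_j,\qquad \eps_j=R^2/B_j .
\]
All three decrease with $j$. We take $c_0=M^{-2p-1}$. Direct substitution, with Eq.~\eqref{eq:hyp} for the last relation, gives
\begin{equation}\label{eq:scales}
w_j^{1/p}=\frac{\rho_j}{n_j^2},\qquad
\eps_j\asymp w_j\rho_j=\frac{\rho_j^{p+1}}{n_j^{2p}},\qquad
\mu\rho_j^q\lesssim\frac{\eps_j}{M}.
\end{equation}

\paragraph{The spline.} Define energy levels by
\[
H_1=R^2/2,\qquad H_{j+1}=H_j-\sqrt M\,R^2/n_j\quad(1\le j\le J).
\]
By Eq.~\eqref{eq:nj}, they lie in $[R^2/4,R^2/2]$ for large $M$. Let $h_j=(D_j+D_{j+1})/2$ and $S_j=D_{j-1}+D_j+D_{j+1}$, and let $e_1,\dots,e_{J+1}$ be the standard basis. The control points are $P_0=0$ and
\[
P_j=\big(2H_jD_jh_{j-1}h_j/S_j\big)^{1/2}e_j\qquad(1\le j\le J+1),
\]
so that $\|P_j\|\asymp RD_j$. Define
\[
V_j=\frac{P_{j+1}-P_j}{h_j},\quad Y_j=\frac{D_{j+1}P_j+D_jP_{j+1}}{2h_j}\quad(0\le j\le J),\qquad
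G_j=\frac{V_{j-1}-V_j}{D_j}\quad(1\le j\le J).
\]
The vector $G_j$ will be the gradient in block $j$. Its nonzero coordinates have indices $j-1,j,j+1$, signs $-,+,-$ and magnitudes $\asymp w_j$; the first is absent when $j=1$. In particular $\ip{G_j}{G_{j+1}}<0$.

For $A=B_{j-1}+\tau D_j$ with $\tau\in[0,1]$, let
\begin{equation}\label{eq:spline}
Y(A)=(1-\tau)^2Y_{j-1}+2\tau(1-\tau)P_j+\tau^2Y_j .
\end{equation}
We have $P_j-Y_{j-1}=D_jV_{j-1}/2$ and $Y_j-P_j=D_jV_j/2$. So $Y$ is a $C^1$ curve with $Y(B_0)=0$ and $Y'(B_j)=V_j$, and $Y''=-G_j$ inside block $j$.

\begin{lemma}\label{lem:spline}
On block $j$ we have $\ip{G_j}{Y}+\frac12\|Y'\|^2=H_j$. Consequently $V_0=Re_1$, and
\[
\ip{G_j-G_{j+1}}{Y_j}=\sqrt M\,R^2/n_j\quad(1\le j<J),\qquad
\ip{G_j}{Y_j}\gtrsim R^2\quad(1\le j\le J).
\]
\end{lemma}

\begin{proof}
The expression is constant on the block because $Y''=-G_j$. At $\tau=\frac12$ we have $Y=P_j-D_j^2G_j/8$ and $Y'=(V_{j-1}+V_j)/2$. Its value is therefore
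\[
\ip{G_j}{P_j}+\tfrac12\ip{V_{j-1}}{V_j}
=\|P_j\|^2\,\frac{2h_{j-1}+2h_j-D_j}{2D_jh_{j-1}h_j}=H_j .
\]
Evaluating at $B_0$ gives $\|V_0\|=R$. Evaluating on both sides of $B_j$ gives $\ip{G_j-G_{j+1}}{Y_j}=H_j-H_{j+1}$. Finally, for $j\ge1$,
\[
\tfrac12\|V_j\|^2=\frac{D_j}{2h_j}\Big(1-\frac{D_{j+1}}{S_j}\Big)H_j
+\frac{D_{j+1}}{2h_j}\Big(1-\frac{D_j}{S_{j+1}}\Big)H_{j+1}\le(1-c)H_j ,
\]
so $\ip{G_j}{Y_j}\ge cH_j$.
\end{proof}

\paragraph{The stepsizes.} The \emph{reference trajectory} starts at $x_0=v_0=V_0$. In block $j$ it evolves as if $\Phi$ were affine with gradient $G_j$, with a constant stepsize $\bar\lambda_j\asymp w_j^{-(p-1)/p}$. By Eq.~\eqref{eq:scales}, any such stepsize satisfies
\begin{equation}\label{eq:step}
\sqrt{\bar\lambda_jB_j}\asymp\frac{D_j}{n_j},\qquad
\frac{\sqrt{B_j}-\sqrt{B_{j-1}}}{\sqrt{\bar\lambda_j}}\asymp n_j,\qquad
\bar\lambda_j\|G_j\|\asymp\frac{\rho_j}{n_j^2}.
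\end{equation}
In continuous time, $\bar\lambda_j$ is determined by the feedback law, and the block lasts a time $\asymp n_j$.

In discrete time, take $\vartheta\in[\theta_1,\theta_2]$ and $\lambda=\vartheta^{1/p}(\beta(\vartheta)/\|G_j\|)^{(p-1)/p}$. If $\Phi$ is affine with gradient $G_j$ near $y_k$, then the unique minimizer in Eq.~\eqref{eq:model} is
\begin{equation}\label{eq:affinestep}
x_k=y_k-\frac{\lambda}{\beta(\vartheta)}\,G_j,\qquad\text{and}\qquad\lambda\|x_k-y_k\|^{p-1}=\vartheta .
\end{equation}
These stepsizes fill an interval whose endpoints have ratio at least $(\theta_2/\theta_1)^{1/p}>1$.

We claim that one of them leads from $B_{j-1}$ exactly to $B_j$ in $\asymp n_j$ steps. A step increases $\sqrt A$ by $\sqrt\lambda\sqrt{A_k}/(\sqrt{A_k}+\sqrt{A_{k-1}})$. At the $i$-th step of the block, this lies between $\frac12\sqrt\lambda$ and $\frac12\sqrt\lambda(1+2/i)$. So $m$ steps increase $\sqrt A$ by $\frac12\sqrt\lambda\,(m+O(\log 2m))$. By Eq.~\eqref{eq:step} and $n_j\gtrsim M$, there is an $m\asymp n_j$ for which the smallest stepsize falls short of $B_j$ and the largest overshoots it. The intermediate value theorem proves the claim. We call the resulting values $\bar\lambda_j$ and $\beta_j$. By Eq.~\eqref{eq:param}, $|1-\beta_j|\le\sigma$.

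\paragraph{Deviation from the spline.} For both kinds of time, the reference trajectory in block $j$ satisfies $v=Y'(A)$ and $x=X(A)$, where
\begin{equation}\label{eq:X}
A\,X(A)=Y(A)+Z(A),\qquad Z(A)=A_0V_0-\sum_{i<j}Q_i(B_i)G_i-Q_j(A)G_j .
\end{equation}
Here $Q_j(B_{j-1})=0$. In continuous time, $Q_j'(A)=(\bar\lambda_jA)^{1/2}$. In discrete time, $Q_j$ is piecewise linear with slope $(1/\beta_j-1/2)a_k$ on $[A_{k-1},A_k]$. To see this, compare
\[
A_kx_k-A_{k-1}x_{k-1}=a_kv_{k-1}-a_k^2G_j/\beta_j,\qquad
Y(A_k)-Y(A_{k-1})=a_kv_{k-1}-a_k^2G_j/2 .
\]
In both cases $Q_j$ is convex and $0\le Q_j'\lesssim D_j/n_j$. We set $X(0)=V_0$ if $A_0=0$, and write $X_j=X(B_j)$.

In block $j$, the $i$-th coordinate of $Z(A)$ vanishes for $i>j+1$. For $i\le j+1$ it is $O(RD_i/n_i)$, where we use $A_0\lesssim D_1/n_1$. If $j\ge2$ or $A=B_1$, then $A\asymp jD_j$, so
\begin{equation}\label{eq:Z}
|\ip{Z(A)}{e_i}|/A\lesssim\rho_j/n_i\qquad(i\le j+1).
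\end{equation}
In the rest of block $1$, the same bound holds for $Z(A)-A_0V_0$, because $Q_1(A)\lesssim AD_1/n_1$.

\subsection{Affine pieces}
For a parameter $\kappa\in[0,1]$, define the widths $\eta_j=\kappa\eps_j/n_j$. Let $f_j(x)=\ip{G_j}{x}-b_j$, where the offsets are determined by
\begin{equation}\label{eq:offsets}
b_J=\sqrt M\,\eps_J/n_J,\qquad f_j(X_j)-f_{j+1}(X_j)=2(\eta_j+\eta_{j+1})\quad(1\le j<J).
\end{equation}
Lemma~\ref{lem:spline} and Eq.~\eqref{eq:Z} give $b_j-b_{j+1}=(\sqrt M+O(1))\eps_j/n_j$. For large $M$ the offsets therefore decrease, and by Eq.~\eqref{eq:nj},
\begin{equation}\label{eq:b}
\tfrac12\sqrt M\,\eps_j/n_j\le b_j\lesssim\eps_j/\sqrt M .
\end{equation}

Let $\ZCal_j$ be the set of points $z=X(A)+\omega G_j$ with $A=B_{j-1}+\tau D_j$ in block $j$. Here $\omega=0$ in continuous time, and $0\le\omega\le\bar\lambda_j/\beta_j$ in discrete time. By Eq.~\eqref{eq:affinestep}, $\ZCal_j$ contains both $x_k$ and $y_k$ for every step of the block. Put $\tau'=\tau B_j/A\in[\tau,1]$, with $\tau'=0$ if $A=0$. The next lemma compares $f_j$ with the other pieces on $\ZCal_j$.

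\begin{lemma}\label{lem:order}
For large $M$, uniformly in $\kappa\in[0,1]$, every $z\in\ZCal_j$ satisfies
\begin{align}
&\|z\|\lesssim\rho_j,\qquad f_j(z)\asymp\eps_j,\qquad f_i(z)\le-\eta_i\quad\text{if }|i-j|\ge2,\label{eq:far}\\
&f_j(z)-f_{j+1}(z)\ge2(\eta_j+\eta_{j+1})+c(1-\tau')\eps_j\quad\text{if }j<J,\label{eq:next}\\
&f_j(z)-f_{j-1}(z)\ge c\tau\eps_j-2(\eta_{j-1}+\eta_j)\quad\text{if }j>1.\label{eq:prev}
\end{align}
\end{lemma}

\begin{proof}
By Eqs.~\eqref{eq:spline}, \eqref{eq:step} and~\eqref{eq:Z}, we can write $z=z'+z''$ as follows. The vector $z'$ is a nonnegative combination of $e_{j-1},e_j,e_{j+1}$ of norm $O(\rho_j)$. It equals $Y(A)/A$, plus $A_0V_0/A$ when $j=1$; at $A=0$ it equals $V_0$. The $i$-th coordinate of $z''$ is $O(\rho_j/n_i)$ for $i\le j+1$, and is zero otherwise. Thus $\|z\|\lesssim\rho_j$ by Eq.~\eqref{eq:nj}, which also gives $f_j(z)\lesssim\eps_j$. Moreover $|\ip{G_i}{z''}|\lesssim\eps_i/n_i$ for every $i$.

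If the $i$-th coordinate of $z'$ vanishes, then $\ip{G_i}{z'}\le0$ by the sign pattern of $G_i$. Eq.~\eqref{eq:b} then gives $f_i(z)\le-\eta_i$. This applies when $|i-j|\ge2$. At the two ends of the block, it also gives
\begin{equation}\label{eq:ends}
f_{j+1}(X_{j-1})\le0\quad(j<J),\qquad f_{j-1}(X_j)\le0\quad(j>1).
\end{equation}

Next, Lemma~\ref{lem:spline} and Eqs.~\eqref{eq:Z} and~\eqref{eq:b} give $f_j(X_j)\gtrsim\eps_j$ for every $j$. For $j\ge2$, Eq.~\eqref{eq:offsets} then gives $f_j(X_{j-1})\gtrsim\eps_j$. Also $f_1(X_0)=R\ip{G_1}{e_1}-b_1\gtrsim\eps_1$.

On block $j$, the vector $AX(A)$ is an affine function of $A$ minus a convex scalar function times $G_j$. Comparing it with its chord, we find
\[
z=(1-\tau')X_{j-1}+\tau'X_j+\omega'G_j\qquad\text{with }\omega'\ge0 .
\]
Since $\ip{G_j}{G_{j\pm1}}<0$, the affine functions $f_j$ and $f_j-f_{j\pm1}$ increase in the direction $G_j$. Each is therefore at least the corresponding convex combination of its values at $X_{j-1}$ and $X_j$. The lower bounds on $f_j$ at these two points, with Eqs.~\eqref{eq:offsets} and~\eqref{eq:ends}, give the remaining claims.
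\end{proof}

\subsection{Smoothing and growth}
The pieces live on very different scales, so each needs its own smoothing width. Let $\psi_i$ be finitely many convex $C^\infty$ functions with widths $\eta_i>0$. Let $\xi_i$ be independent random variables with a fixed even $C^\infty$ density supported in $[-1,1]$. The regularized maximum is
\begin{equation}\label{eq:regmax}
\Phi(x)=\mathbb E\,\max_i\,\big(\psi_i(x)+\eta_i\xi_i\big).
\end{equation}
It is convex and $C^\infty$, and $\Phi\ge\max_i\psi_i$. Call piece $i$ \emph{inactive} at $x$ if $\psi_i(x)+\eta_i\le\psi_{i'}(x)-\eta_{i'}$ for some $i'$. Then $\nabla\Phi(x)$ is a convex combination of the gradients of the active pieces. If only piece $i$ is active, then $\Phi(x)=\psi_i(x)$.

\begin{lemma}\label{lem:smooth}
Suppose that $\|\nabla^l\psi_i\|\le\varrho_i^{\,p+1-l}$ for $1\le l\le p$ and $\|\nabla^{p+1}\psi_i\|\le S$ everywhere, and that $\sum_i\varrho_i^{\,p+1}/\eta_i\le S\le1$. Then $\|\nabla^{p+1}\Phi\|\lesssim S$, uniformly in the dimension and the number of pieces.
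\end{lemma}

\begin{proof}
Let $\pi$ be the joint density of $(\eta_i\xi_i)_i$. Then $\Phi(x)=m((\psi_i(x))_i)$, where
\[
m(y)=\int\max_iu_i\;\pi(u-y)\,du,\qquad
\partial_im(y)=\int\mathbf 1\{u_i=\max_{i'}u_{i'}\}\,\pi(u-y)\,du .
\]
The indicators sum to one almost everywhere. Letting all further derivatives act on $\pi$, we get, for $0\le r\le p$,
\begin{equation}\label{eq:partials}
\sum_{i_0}|\partial_{i_0}\partial_{i_1}\cdots\partial_{i_r}m|
\le\|\partial_{i_1}\cdots\partial_{i_r}\pi\|_{L^1}\lesssim(\eta_{i_1}\cdots\eta_{i_r})^{-1}.
\end{equation}
By the chain rule, $\|\nabla^{p+1}\Phi\|$ is bounded by a sum of $O(1)$ expressions
\[
\sum_{i_0,\dots,i_r}|\partial_{i_0}\cdots\partial_{i_r}m|\prod_{s=0}^r\|\nabla^{l_s}\psi_{i_s}\|,
\qquad l_s\ge1,\quad l_0+\dots+l_r=p+1 .
\]
For $r=0$ this is at most $S$. For $r\ge1$, we split the sum according to the position at which $\varrho_{i_s}$ is smallest, and relabel that position as $0$. Since $p+1-l_0=l_1+\dots+l_r$, the product is then at most $\prod_{s\ge1}\varrho_{i_s}^{\,p+1}$. By Eq.~\eqref{eq:partials}, the sum is $O(S^r)$.
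\end{proof}

To enforce growth we add radial pieces. The function $\chi(x)=\sqrt{1+\|x\|^2}-1$ is convex, and its derivatives of orders $1,\dots,p+1$ are bounded independently of the dimension. It satisfies $\chi(x)\le\|x\|^2/2$ everywhere and $\chi(x)\ge\|x\|^2/4$ for $\|x\|\le2$. For each $r\in\{\rho_J,2\rho_J,4\rho_J,\dots\}$ with $r\le1$, define a piece $\phi_r$ and its width $\hat\eta_r$ by
\[
(\phi_r(x),\ \hat\eta_r)=
\begin{cases}
\big(\mu r^q\,2^{q+3}\chi(x/r),\ \ \mu r^q/n_J\big),& r=\rho_J,\\[2pt]
\big(\mu r^q\,(2^{q+3}\chi(x/r)-2),\ \ \mu r^q\big),& r>\rho_J .
\end{cases}
\]
For $\kappa\in(0,1]$, let $\Phi$ be the regularized maximum of all the $f_j$ and $\phi_r$.

\begin{lemma}\label{lem:Phi}
For large $M$, the function $\Phi$ belongs to $\GCal_{q,\mu}(\br^{J+1})$, with minimizer $0$ and $\Phi(0)=0$. On $\ZCal_j$ we have $\phi_r+\hat\eta_r\le C\eps_j/M$ for every $r$. If $\kappa M$ is large enough and $\mu$ is small enough, then $\Phi\in\FCal^p_\ell(\br^{J+1})$.
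\end{lemma}

\begin{proof}
We have $\phi_{\rho_J}(x)\ge\mu\|x\|^q$ for $\|x\|\le2\rho_J$, and $\phi_r(x)\ge\mu\|x\|^q$ for $r\le\|x\|\le2r$. Hence $\Phi(x)\ge\mu\|x\|^q$ on the unit ball. At the origin, Eqs.~\eqref{eq:scales} and~\eqref{eq:b} give $f_j+\eta_j\le-b_J/2\le-\hat\eta_{\rho_J}$. Also $\phi_r(0)+\hat\eta_r\le-\hat\eta_{\rho_J}$ for $r>\rho_J$. So only $\phi_{\rho_J}$ is active there, and $\Phi(0)=0$.

For $r>\rho_J$, the quantity $\phi_r(x)+\hat\eta_r$ is at most $\mu r^q(2^{q+2}\|x/r\|^2-1)$, which is negative unless $\|x\|\gtrsim r$. Since $q\ge2$, every radial piece satisfies $\phi_r(x)+\hat\eta_r\le C\mu(\|x\|^q+\rho_J^q)$. The second claim now follows from Eqs.~\eqref{eq:scales} and~\eqref{eq:far}.

It remains to apply Lemma~\ref{lem:smooth}. For $f_j$ we take $\varrho=\|G_j\|^{1/p}$. By Eq.~\eqref{eq:scales}, $\varrho^{p+1}/\eta_j\asymp1/(\kappa n_j)$, and these terms sum to $O(1/(\kappa M))$.

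For the radial pieces, $\|\nabla^l\phi_r\|\le\omega_rr^{p+1-l}$ for $1\le l\le p+1$, where $\omega_r=C\mu r^{q-p-1}$. Eq.~\eqref{eq:scales} gives $\omega_{\rho_J}\lesssim n_J^{-2p}$. If $q>p+1$, the $\omega_r$ form a geometric sequence bounded by $C\mu$. If $q\le p+1$, then $\omega_r\le\omega_{\rho_J}$, and there are at most $1+\log_2J$ radii because $R=1$. In both cases
\[
\sum_r\omega_r^{1/p}\lesssim\mu^{1/p}+1/M .
\]
In particular $\omega_r\le1$, so we may take $\varrho=r\omega_r^{1/p}$. Then $\varrho^{p+1}/\hat\eta_r$ is $O(\omega_r^{1/p})$ for $r>\rho_J$, and it is $O(n_J\omega_r^{1/p})=O(1/n_J)$ for $r=\rho_J$. Lemma~\ref{lem:smooth} gives $\|\nabla^{p+1}\Phi\|\le C(1/(\kappa M)+\mu^{1/p})\le\ell$.
\end{proof}

\paragraph{Proof of Theorem~\ref{thm:lower}:}
\emph{Discrete time.} In a block $j\ge2$, every step has $a_k\gtrsim D_j/n_j$ by Eq.~\eqref{eq:step}. So the points $x_k$ and $y_k$ have $\tau\gtrsim1/n_j$. We choose a small constant $\kappa$, independent of $M$, for which the right side of Eq.~\eqref{eq:prev} is at least $2(\eta_{j-1}+\eta_j)$ at these points. We then take $M$ large and $\mu_0$ small.

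By Lemmas~\ref{lem:order} and~\ref{lem:Phi}, $\Phi\in\FCal^p_\ell(\br^{J+1})$, and $\Phi=f_j$ near $x_k$ and near $y_k$ for every step of block $j$. By induction and Eq.~\eqref{eq:affinestep}, the reference trajectory is a run of the tensor algorithm on $\Phi$.

\emph{Continuous time.} Here the trajectory has to pass through the layers in which two pieces are active. We take $M$ large and then let $\kappa\to0$. The constants in $O(\kappa)$ may depend on all the other data. With $A$ as the independent variable and $U=Ax$, Eq.~\eqref{eq:flow} becomes
\begin{equation}\label{eq:Aflow}
\frac{dU}{dA}=v-\sqrt{\lambda A}\,\nabla\Phi(U/A),\qquad \frac{dv}{dA}=-\nabla\Phi(U/A).
\end{equation}
Since $A_0>0$, we have $\tau'<1$ whenever $\tau<1$. Lemma~\ref{lem:order} with $\kappa=0$ therefore shows that $f_j$ is strictly the largest affine piece along block $j$, apart from the ties between consecutive pieces at $X_1,\dots,X_{J-1}$. The radial pieces are inactive with a positive margin. The offsets and the widths $\eta_j$ change by $O(\kappa)$. Hence, for any $\nu>0$ and all small $\kappa$, $\Phi$ equals the intended affine piece in a fixed neighborhood of each part of the reference curve on which $A$ is at least $\nu$ away from $B_1,\dots,B_{J-1}$.

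Now fix $1\le j<J$. In a neighborhood $\mathcal N_j$ of $(A,U,v)=(B_j,B_jX_j,V_j)$, independent of small $\kappa$, only $f_j$ and $f_{j+1}$ can be active. So $\nabla\Phi$ lies on the segment $[G_j,G_{j+1}]$. Every point of this segment has norm $\asymp w_j$: near $G_j$ this is clear, and elsewhere it follows from coordinate $j+2$. By Eq.~\eqref{eq:step}, $\sqrt{\lambda A}\,\|\nabla\Phi\|\lesssim R/n_j$ in $\mathcal N_j$. Consider
\[
\Xi=A\,(f_{j+1}-f_j)(x)=\ip{G_{j+1}-G_j}{U}+A(b_j-b_{j+1}).
\]
The sign patterns give $\ip{G_{j+1}-G_j}{V_j}\gtrsim w_jR$, and $b_j\ge b_{j+1}$. After shrinking $\mathcal N_j$, every solution of Eq.~\eqref{eq:Aflow} in $\mathcal N_j$ satisfies
\[
d\Xi/dA\ge(c-C/n_j)\,w_jR>0 .
\]
It therefore crosses the layer $|\Xi|\le A(\eta_j+\eta_{j+1})$ at most once, within an $A$-interval of length $O(\kappa)$. The right side of Eq.~\eqref{eq:Aflow} is bounded in $\mathcal N_j$ uniformly in $\kappa$. We can thus fix $\nu$ so small that a solution which is close to the reference trajectory at $B_j-\nu$ stays in $\mathcal N_j$ until $B_j+\nu$.

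We now compare the true solution with the reference trajectory. They coincide up to the middle of block $1$. Suppose that they differ by $O(\kappa)$ in the middle of block $j<J$. They solve the same equation, with constant gradient $G_j$, until one of them reaches the transition near $B_j$. By the lower bound on $d\Xi/dA$, the true solution enters and leaves the layer at $A=B_j+O(\kappa)$. The difference thus grows by only $O(\kappa)$. Afterwards both follow the equation with gradient $G_{j+1}$ up to the middle of block $j+1$. By induction, and since there is no transition at $B_J$, the true solution exists up to $A=B_J$ and stays within $O(\kappa)$ of the reference trajectory. We fix $\kappa$ small enough.

\emph{Conclusion.} For both kinds of time, the run has $\Phi(x)\asymp\eps_j$ and $\|\nabla\Phi(x)\|\asymp w_j$ in block $j$, and it spends a time $\asymp n_j$ there. By Eq.~\eqref{eq:nj}, the total time is at least $cMt\ge t$. Also $\ECal_0=R^2/2+O(A_0\eps_1)\le1$ for large $M$. We now regard $M$ as a constant. Then $n_J\asymp J\asymp\sqrt t$, and Eq.~\eqref{eq:scales} gives
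\[
\eps_j\ge\eps_J\asymp R^{p+1}t^{-\frac{3p+1}{2}},\qquad w_j^2\ge w_J^2\asymp R^{2p}t^{-3p}.
\]
These are the claimed bounds. \qed

\paragraph{Proof of Theorems~\ref{thm:main} and~\ref{thm:linear}:}
The upper bounds are Theorem~\ref{thm:upper} and Eq.~\eqref{eq:basic}. For $q>p+1$, we apply Theorem~\ref{thm:lower} with $R=c_0^{1/(q-p-1)}R(t)$, which satisfies Eq.~\eqref{eq:hyp}. For $q\le p+1$, we apply it with $R=1$. In that case Eq.~\eqref{eq:hyp} reads $t\le c_0^{2/(3p+1-q)}t_\star$. \qed

\section{Conclusions}\label{sec:conclusions}
For $p\ge2$, growth of order $q$ around a unique minimizer, with a small modulus $\mu$, improves the dimension-free rates of \citet{LJ22} exactly when $q\le3p+1$. The cause is the same for the system and the algorithms. Growth confines the trajectory, confinement forces it to turn, and every turn dissipates energy. Above the threshold these losses are summable.

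Several questions remain. Our extremal functions depend on the horizon and have about $\sqrt t$ variables, so they do not determine the asymptotic rate of one function in a fixed dimension. In discrete time we choose the stepsizes within the acceptance window, which may be arbitrarily narrow, and we do not analyze a particular bisection rule. Our examples satisfy the growth condition but are not uniformly convex. For $q\le p+1$, we have not shown that the terms involving $\log\frac1\eps$ in Theorem~\ref{thm:linear} are sharp. Finally, Lemma~\ref{lem:virial} needs the trajectory to stay near one point, so growth around a larger solution set requires a different argument.

\begin{thebibliography}{99}\small

\bibitem[Arjevani et~al.(2019)]{ASS19}
Y.~Arjevani, O.~Shamir and R.~Shiff. Oracle complexity of second-order methods for smooth convex optimization. \emph{Mathematical Programming}, 178, 2019.

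\bibitem[Aujol et~al.(2019)]{ADR19}
J.-F.~Aujol, C.~Dossal and A.~Rondepierre. Optimal convergence rates for Nesterov acceleration. \emph{SIAM Journal on Optimization}, 29(4), 2019.

\bibitem[Bai(2026)]{Bai26}
C.~S.~Bai. Tight lower bounds under matched high-order H\"older smoothness and uniform convexity. arXiv:2611.05527, 2026.

\bibitem[Bai and Bullins(2025)]{BB25}
C.~S.~Bai and B.~Bullins. Tight lower bounds under asymmetric high-order H\"older smoothness and uniform convexity. In \emph{ICLR}, 2025.

\bibitem[Bolte et~al.(2017)]{BNPS17}
J.~Bolte, T.~P.~Nguyen, J.~Peypouquet and B.~W.~Suter. From error bounds to the complexity of first-order descent methods for convex functions. \emph{Mathematical Programming}, 165, 2017.

\bibitem[Bubeck et~al.(2019)]{Bub19}
S.~Bubeck, Q.~Jiang, Y.~T.~Lee, Y.~Li and A.~Sidford. Near-optimal method for highly smooth convex optimization. In \emph{COLT}, 2019.

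\bibitem[de~Boor(1978)]{dB78}
C.~de~Boor. \emph{A Practical Guide to Splines}. Springer, 1978.

\bibitem[Demailly(2012)]{Dem12}
J.-P.~Demailly. \emph{Complex Analytic and Differential Geometry}. Online book, 2012.

\bibitem[Doikov and Nesterov(2021)]{DN21}
N.~Doikov and Y.~Nesterov. Minimizing uniformly convex functions by cubic regularization of Newton method. \emph{Journal of Optimization Theory and Applications}, 189, 2021.

\bibitem[Gasnikov et~al.(2019)]{Gas19}
A.~Gasnikov, P.~Dvurechensky, E.~Gorbunov, E.~Vorontsova, D.~Selikhanovych and C.~A.~Uribe. Optimal tensor methods in smooth convex and uniformly convex optimization. In \emph{COLT}, 2019.

\bibitem[Grimmer(2021)]{Gri21}
B.~Grimmer. General H\"older smooth convergence rates follow from specialized rates assuming growth bounds. arXiv:2104.10196, 2021.

\bibitem[Jiang et~al.(2019)]{JWZ19}
B.~Jiang, H.~Wang and S.~Zhang. An optimal high-order tensor method for convex optimization. In \emph{COLT}, 2019.

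\bibitem[Li et~al.(2024)]{LSY24}
B.~Li, B.~Shi and Y.~Yuan. Linear convergence of forward-backward accelerated algorithms without knowledge of the modulus of strong convexity. \emph{SIAM Journal on Optimization}, 34(2), 2024.

\bibitem[Lin and Jordan(2022)]{LJ22}
T.~Lin and M.~I.~Jordan. A control-theoretic perspective on optimal high-order optimization. \emph{Mathematical Programming}, 195, 2022. arXiv:1912.07168.

\bibitem[Marques~Alves(2021)]{Alv21}
M.~Marques~Alves. Variants of the A-HPE and large-step A-HPE algorithms for strongly convex problems with applications to accelerated high-order tensor methods. arXiv:2102.02045, 2021.

\bibitem[Monteiro and Svaiter(2013)]{MS13}
R.~D.~C.~Monteiro and B.~F.~Svaiter. An accelerated hybrid proximal extragradient method for convex optimization and its implications to second-order methods. \emph{SIAM Journal on Optimization}, 23(2), 2013.

\bibitem[Nesterov(2021)]{Nes21}
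Y.~Nesterov. Implementable tensor methods in unconstrained convex optimization. \emph{Mathematical Programming}, 186, 2021.

\bibitem[Ryu(2026)]{Ryu26}
E.~K.~Ryu. Nesterov flow may travel infinitely long to converge to a minimizer. arXiv:2604.06651, 2026.

\bibitem[Song et~al.(2021)]{SJM21}
C.~Song, Y.~Jiang and Y.~Ma. Unified acceleration of high-order algorithms under general H\"older continuity. \emph{SIAM Journal on Optimization}, 31(3), 2021.

\bibitem[Taylor et~al.(2017)]{THG17}
A.~B.~Taylor, J.~M.~Hendrickx and F.~Glineur. Smooth strongly convex interpolation and exact worst-case performance of first-order methods. \emph{Mathematical Programming}, 161, 2017.

\end{thebibliography}

\end{document}
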